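# A Mehrotra-Type Wide Neighborhood Algorithm for Symmetric Cone Programming with Logarithmically Many Factorizations per Digit and Õ(√m) Back-Solves per Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized multiple-corrector interior-point algorithm is given for symmetric cone optimization (SCO) problems with $m$ equality constraints in a Euclidean Jordan algebra of rank $r$ and dimension $n$. From a feasible point in a fixed wide neighborhood of the central path, it reduces the duality gap by a factor $\varepsilon$ in $O(\log r\,\log(r/\varepsilon))$ iterations, in place of $O(\sqrt r\log\varepsilon^{-1})$. Each iteration factors one weighted Newton matrix, forms two leverage sums, and makes $O(\sqrt m\log^9 n)$ back-solves in expectation. After a start-up phase, which is included in the bound, all iterates are feasible and lie in the wide neighborhood. Step lengths come from exact convex searches over the span of the computed directions. These searches do not access the constraints, and their arithmetic cost is not counted.

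## Keywords

Interior-Point Algorithm, Wide Neighborhood, Multiple Correctors, Symmetric Cone Programming, Lewis Weights

## 1. Introduction

Symmetric cone optimization (SCO) is the common framework of linear, second-order cone and semidefinite optimization (SDO). Its interior-point theory goes back to Nesterov and Nemirovskii [1] and Nesterov and Todd [2]. Faybusovich [3] and Schmieta and Alizadeh [4] developed the Jordan algebraic treatment.

Mehrotra's method [5] factors one Newton matrix per iteration and uses it for several directions. Gondzio [6], Jarre and Wechs [7], and Mehrotra and Li [8] added further correctors, combined in [7] [8] by a small optimization problem. Ai and Zhang [9] introduced a wide neighborhood in which the short-step iteration bound can be attained, and Liu *et al.* [10] used it for SCO. Sayadi Shahraki and Mahdavi-Amiri [11] recently proved that two Mehrotra-type algorithms in this neighborhood need $O(\sqrt r\log\varepsilon^{-1})$ iterations.

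When the number $m$ of constraints is small, weighted barriers do better. The volumetric approach [1] [12] gives $O((mr)^{1/4})$ steps per digit for SDO. Lee and Sidford [13] obtained $\tilde O(\sqrt m)$ steps for linear optimization, and Song and Zhang [14] extended this to SDO. Here $\tilde O$ hides powers of $\log n$. In these methods the Newton matrix changes at every step. Partial updating and sketching lower the cost of following it [14]-[16]. For linear optimization, [17] takes logarithmically many long steps, each of which solves a nonlinear fixed-point equation.

We show that $O(\log r)$ Newton matrices per digit suffice for every symmetric cone, while the number of solves stays at $\tilde O(\sqrt m)$ per digit. To our knowledge, no published method has both properties, even for SDO. The price is a larger step-length search. It has $\tilde O(\sqrt m)$ variables, against two or three in [11], and we assume it to be exact.

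Our correctors are orthonormal. After $T$ of them, the primal residual is $\tilde O(m/T^2)$ times their sum. The main new step, in Section 4.2, shows that a few extra orthogonality conditions allow this sum to be cancelled by a perturbation bounded below by $-\tilde O(1)$ times the primal iterate. Thus $T=\tilde O(\sqrt m)$ suffices.

Several ingredients are borrowed. The leverage map and the two weight terms in our barrier are modeled on [13] [14]. Minimizing over a growing subspace is the idea of [8] [18]. Compensation by quadratic variation comes from the matrix Freedman inequality [19]. Steering a walk by orthogonality conditions is familiar from discrepancy theory [20], and the dyadic decomposition is that of Rademacher and Menshov.

## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r\ge2$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle a,b\rangle=\mathrm{Tr}(a\circ b)$. Write $a\preceq b$ if $b-a\in\mathcal K$. Let $L(a)b=a\circ b$ and $Q(a)=2L(a)^2-L(a^2)$. We use the following standard facts [21].

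- $\mathcal K$ is self-dual. The operator $Q(a)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$, and $Q(Q(a)b)=Q(a)Q(b)Q(a)$.
- For $u,z\in\mathcal K$, the quadratic form $a\mapsto\langle u,Q(a)z\rangle$ is positive semidefinite. Hence $a\mapsto Q(a)z$ is convex with respect to $\preceq$.
- Inversion is convex and order-reversing on $\operatorname{int}\mathcal K$.
- $L(a)^2\preceq L(a^2)$, and $\|L(a)\|$ is the largest absolute eigenvalue of $a$.

For $a\in\mathcal K$, $u\in\operatorname{int}\mathcal K$ and an integer $q\ge1$, define
$$P_q(a,u)=\mathrm{Tr}\big((Q(u^{-1/2})a)^q\big),\qquad W_q(a,u)=Q(u^{-1/2})\big(Q(u^{-1/2})a\big)^q\in\mathcal K .$$
Then $W_1(a,u)=Q(u^{-1})a$ and
$$\langle W_q,u\rangle=P_q,\qquad \langle W_q,a\rangle=P_{q+1},\qquad P_q\le r+P_{q+1}.\tag{1}$$
The eigenvalues of $Q(u^{-1/2})a$ are the roots of $\det(\lambda u-a)$. So $P_q$ is unchanged when the same invertible $Q(b)$ is applied to both arguments.

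**Lemma 1.**

1) *The function $\varphi(u)=P_q(a,u)/q$ is convex, $\nabla\varphi=-W_q$, and*
$$D^2\varphi(u)[h,h]\le(q+1)\langle-\nabla\varphi(u),Q(h)u^{-1}\rangle.\tag{2}$$
*Inequality (2) also holds for $\varphi=-\log\det$, with $q=0$.*

2) *If $0\preceq a'\preceq\varrho a$, then $P_{q+1}(a',u)\le\varrho^q\langle W_q(a,u),a'\rangle$.*

*Proof.* For the gradient, reduce to $u=e$ and use $Q((e+th)^{-1/2})=I-tL(h)+O(t^2)$.

For the Hessian, continuity and invariance reduce the claim to $a=e$. Let $z_i$ be the eigenvalues of $u^{-1}$, and let $h=\sum_{i\le j}h_{ij}$ be the corresponding Peirce decomposition. Then
$$D^2\varphi(u)[h,h]=\sum_{i\le j}\|h_{ij}\|^2\sum_{l=1}^{q+1}z_i^lz_j^{q+2-l},\qquad
\langle u^{-q-1},Q(h)u^{-1}\rangle=\sum_{i\le j}\|h_{ij}\|^2\frac{z_i^{q+1}z_j+z_iz_j^{q+1}}2 .$$
Pairing the terms $l$ and $q+2-l$ gives (2), also for $q=0$.

For part 2, take $u=e$ and write $a'=\sum\lambda_ic_i$ in a Jordan frame. Jensen's inequality gives $\langle a^q,c_i\rangle\ge\langle a,c_i\rangle^q\ge(\lambda_i/\varrho)^q$. Multiply by $\lambda_i$ and add. □

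**Lemma 2.** *Let $\Psi$ be a linear map from $\mathcal J$ to symmetric matrices that sends $\mathcal K$ to positive semidefinite matrices. Suppose $\Psi(e)\preceq\varrho I$ and $\Psi^*(I)\preceq\varrho u$, where $\varrho>0$. Then*
$$\Psi(h)^2\preceq\varrho\,\Psi(h^2),\qquad\|\Psi(h)\|_F^2\le\varrho^2\langle h,Q(u^{1/2})h\rangle .$$

*Proof.* The first statement is Kadison's inequality. If $h=\sum\lambda_ic_i$, then
$$\begin{pmatrix}\varrho I&\Psi(h)\\\Psi(h)&\Psi(h^2)\end{pmatrix}\succeq\sum_i\begin{pmatrix}1&\lambda_i\\\lambda_i&\lambda_i^2\end{pmatrix}\otimes\Psi(c_i)\succeq0,$$
and we take a Schur complement.

For the second, we may assume $u\succ0$. The operator $Q(u^{-1/2})\Psi^*\Psi$ preserves $\mathcal K$ and maps $e$ below $\varrho^2e$. Its spectral radius is therefore at most $\varrho^2$. It is self-adjoint for the inner product $\langle\cdot,Q(u^{1/2})\cdot\rangle$, and the claim follows. □

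We also use the matrix Chernoff bound [22]. Let $X_i$ be independent random positive semidefinite matrices of order $d$, with $\|X_i\|\le R_0$ and $\sum\mathbb EX_i\succeq\varrho I$. Then $\sum X_i\succeq\frac\varrho2I$ with probability at least $1-d\exp(-\varrho/(8R_0))$.

## 3. The SCO Problem and the Wide Neighborhood

Let $\mathcal A:\mathcal J\to\mathbb R^m$ be linear and surjective, $m\ge1$, and consider
$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\qquad\max\{b^Ty:\mathcal A^*y+s=c,\ s\in\mathcal K\}.$$
Since $s$ determines $y$, we omit $y$. With $\mu=\langle x,s\rangle/r$, the wide neighborhood of [9] [11] is
$$\mathcal N(\tau,\beta)=\big\{(x,s)\text{ strictly feasible}:\ \|(\tau\mu e-Q(x^{1/2})s)^+\|\le\beta\tau\mu\big\},$$
where $(\cdot)^+$ is the positive part. As in [11], let $0<\tau\le1/4$ and $0<\beta\le1/3$. Every pair in $\mathcal N(\tau,\beta)$ satisfies $x\succeq\gamma\mu s^{-1}$ with $\gamma=(1-\beta)\tau$. Every strictly feasible pair with $x\succeq\frac14\mu s^{-1}$ belongs to $\mathcal N(\tau,\beta)$.

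If $c$ lies in the range of $\mathcal A^*$, then every feasible $x$ is optimal, with $s=0$. We exclude this case and fix $o\in\mathcal J$ with $\mathcal Ao=0$ and $\langle c,o\rangle=1$. Put
$$\mathcal L=\mathbb Rc+\operatorname{range}\mathcal A^*,\qquad d=\dim\mathcal L=m+1,\qquad\mathcal D=\{s\in\mathcal L:\langle o,s\rangle=1\}.$$
Then $\mathcal D=c-\operatorname{range}\mathcal A^*$ is the affine space of dual slacks.

A *Newton matrix* is an inner product $H$ on $\mathcal L$ induced by a positive definite scaling operator on $\mathcal J$. In coordinates it is the usual Schur complement, bordered by one row and column. For an $H$-orthonormal basis $h_1,\dots,h_d$ of $\mathcal L$, define
$$R_Hu=\sum_i\langle u,h_i\rangle h_i,\qquad\Phi_H(z)=\sum_iQ(h_i)z .$$
Thus $H(R_Hu,a)=\langle u,a\rangle$ for $a\in\mathcal L$. The *leverage map* $\Phi_H$ is self-adjoint and preserves $\mathcal K$. The number $\langle u,\Phi_H(z)\rangle$ is the trace, relative to $H$, of the form $a\mapsto\langle u,Q(a)z\rangle$. Hence, for $z\in\mathcal K$,
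$$H'\succeq\varrho H\ \Longrightarrow\ \Phi_{H'}(z)\preceq\varrho^{-1}\Phi_H(z).\tag{3}$$

We count two operations.

- A *factorization* computes the basis $(h_i)$ and two values of $\Phi_H$. For the matrices used below, this takes $O(m^2n)$ arithmetic operations and $O(m)$ Jordan algebra operations. That is the order of cost of forming and factoring a dense Nesterov-Todd (NT) Schur complement.
- A *back-solve* evaluates $R_Hu$ for one $u$, or builds one element of $\mathcal L$ from its coordinates. It takes $O(mn)$ operations.

## 4. The Multiple-Corrector Algorithm

We fix the parameters
$$p=2\lceil\log_2(16r)\rceil,\quad\alpha=\frac1{100p},\quad\omega=1-2\alpha,\quad\eta=\frac\alpha8,\quad\sigma=\frac1{512(p+1)},\quad\nu=1000d,\quad w=\frac\nu{2r}.$$
They satisfy $2^p\ge16pr$ and $\omega^{-20(p+1)}\le2$.

### 4.1. The Newton Matrices and Their Properties

The Newton matrices are built from triples $(z_j,v_j,u_j)\in\operatorname{int}\mathcal K\times\mathcal K\times\mathcal K$. When $j$ is understood, write
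$$\tilde a=Q(z_j^{1/2})a\quad(a\in\mathcal L),\qquad\tilde v_j=Q(z_j^{-1/2})v_j,\qquad\tilde u_j=Q(z_j^{-1/2})u_j .$$
The triple defines the form
$$K_j(a,a)=\langle\tilde v_j,\tilde a^2\rangle+\langle\tilde a,Q(\tilde u_j^{1/2})\tilde a\rangle .$$
Its first term equals $\langle v_j,Q(a)z_j\rangle$.

Start with $z_{-1}=(s^0)^{-1}$, $u_{-1}=d\,z_{-1}$ and $v_{-1}=v_0=0$. At iteration $k\ge0$, with dual iterate $s^k$, put $\omega_j=\omega^{k-j}$ and
$$H_k=\sum_{j=-1}^{k-1}\omega_j^4K_j,\qquad\bar x_k=\sum_{j=-1}^{k-1}\omega_j(v_j+u_j).\tag{4}$$
Since $H_{k+1}=\omega^4(H_k+K_k)$, only one new term is assembled per iteration. Write $\Phi_k=\Phi_{H_k}$. The two leverage sums are
$$Y_k=\Phi_k((s^k)^{-1}),\qquad M_k=\Phi_k(v_k).$$

Iteration $k$ will produce $s^{k+1}$, finitely many points $S_t$, and convex weights $\theta_t$ such that
$$s^{k+1}\succeq\omega s^k,\qquad S_t\succeq\omega s^k,\qquad\sum_t\theta_tS_t\preceq\omega^{-1}s^{k+1}.\tag{5}$$
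We then set
$$z_k=\sum_t\theta_tS_t^{-1},\qquad u_k=Q(z_k)M_k,\qquad v_{k+1}=\frac dr\sum_t\theta_tW_p(Y_k,S_t).\tag{6}$$

**Lemma 3.** *If (5) holds at all iterations before $k$, then $Y_k\preceq2s^k$. Moreover, for every $S\succeq\omega s^k$,*
$$\frac drP_p(Y_k,S)\le5d,\qquad P_1(M_k,S)\le5d .$$

*Proof.* From (3), (5) and the convexity of inversion, for $0\le j<k$,
$$Y_{j+1}\preceq\omega^{-5}Y_j,\qquad\omega(s^{j+1})^{-1}\preceq z_j\preceq\omega^{-1}(s^j)^{-1}.\tag{7}$$

We claim that $P_{p+1}(Y_k,s^k)\le2r$. For a $K_{-1}$-orthonormal basis, $\sum_i\tilde h_i^2$ has trace $1$. Hence $Y_0\preceq\omega^{-4}s^0$ and $Y_1\preceq\omega^{-10}s^1$, which proves the claim for $k\le1$.

Let $k\ge2$. Since $H_k\succeq\omega^4K_{k-1}$, we have $\langle v_{k-1},\Phi_k(z_{k-1})\rangle\le\omega^{-4}d$. By (7), $\langle v_{k-1},Y_k\rangle\le\omega^{-5}d$ and $Y_k\preceq\omega^{-10}Y_{k-2}$. For the points of iteration $k-2$, part 2 of Lemma 1 gives
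$$\sum_t\theta_tP_{p+1}(Y_k,S_t)\le\omega^{-10p}\frac rd\langle v_{k-1},Y_k\rangle\le\omega^{-10p-5}r .$$
Now $\sum\theta_tS_t\preceq\omega^{-2}s^k$, and $P_{p+1}(Y_k,\cdot)$ is convex, decreasing and homogeneous of degree $-p-1$. Therefore $P_{p+1}(Y_k,s^k)\le\omega^{-12p-7}r\le2r$.

The claim gives $Y_k\preceq2s^k$. With (1) it gives $P_p(Y_k,S)\le5r$. For $k\ge1$, it also gives
$$\langle v_k,Y_k\rangle\le\omega^{-5}\langle v_k,Y_{k-1}\rangle\le\omega^{-p-6}\frac drP_{p+1}(Y_{k-1},s^{k-1})\le4d .$$
Since $v_0=0$, in all cases $P_1(M_k,S)=\langle M_k,S^{-1}\rangle\le\omega^{-1}\langle v_k,Y_k\rangle\le5d$. □

Until the end of Section 4.3 we fix $k$ and assume (5) for the earlier iterations. We write $H=H_k$ and $R=R_{H}$. Elements of $\mathcal L$ are identified with their coordinates in the basis $(h_i)$, so their norms and transposes refer to $H$.

The next lemma changes the primal residual by a prescribed $a\in\mathcal L$, up to a quadratic error, without leaving the cone.

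**Lemma 4.** *Let $T\ge4$. There are a linear map $E_1:\mathcal L\to\mathcal J$, a symmetric bilinear map $E_2:\mathcal L\times\mathcal L\to\mathcal J$, and a linear map $Z$ from $\mathcal L$ to symmetric matrices of order at most $\bar n=2n(1+\alpha^{-1}\log T)$, with the following properties. Here $B=\alpha^{-1}RE_2$.*

1) *$RE_1a=\alpha a$, $E_2(a,a)\succeq0$, and $\sum_iE_2(h_i,h_i)\preceq\bar x_k$.*
2) *If $\|Z(a)\|\le1$ and $\|a\|^2\le T$, then $\bar x_k+E_1a+E_2(a,a)\succeq0$.*
3) *$\sum_{i,l}H(B(h_i,h_l),a)^2\le\|a\|^2$.*
4) *$\sum_iZ(h_i)^2\preceq I$, $\|B(a,\cdot)\|\le\|Z(a)\|$, and the spectrum of $Z(a)$ is symmetric about $0$.*

*Applying $B(a,\cdot)$, its transpose, or $Z(a)$ to a vector costs $O(1)$ back-solves. So does finding the vector that represents a functional $a\mapsto\zeta^TZ(a)\zeta'$.*

*Proof.* For every $j$ in (4),
$$\sum_i\tilde h_i^2\preceq3\omega_j^{-4}e,\qquad\sum_iQ(\tilde h_i)\tilde v_j\preceq\omega_j^{-4}\tilde u_j .\tag{8}$$
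Indeed, the left sides are $Q(z_j^{1/2})\Phi_k(z_j)$ and $Q(z_j^{1/2})\Phi_k(v_j)$. For $j\ge0$, apply (3) to $H_k\succeq\omega_j^4H_j$. Then use (6) and the bound $\Phi_j(z_j)\preceq2\omega^{-2}z_j^{-1}$, which follows from (7) and Lemma 3. For $j=-1$, use $H_k\succeq\omega_j^4K_{-1}$ and $v_{-1}=0$.

Define
$$E_1a=\alpha\sum_j\omega_j^4Q(z_j^{1/2})\big[\tilde v_j\circ\tilde a+Q(\tilde u_j^{1/2})\tilde a\big],\qquad
E_2(a,a)=\frac{\alpha^2}4\sum_j\omega_j^7Q(z_j^{1/2})Q(\tilde a)\tilde v_j .$$
Part 1 follows from (4) and (8).

Let $Z_0(a)$ be block diagonal, with the block $B(a,\cdot)$ and one block $\alpha\omega_j^3L(\tilde a)$ for each $j$ with $\omega_j\ge T^{-1/2}$. Put
$$Z=\begin{pmatrix}0&Z_0\\Z_0^T&0\end{pmatrix}.$$
Expanding gives
$$\bar x_k+E_1a+E_2(a,a)=\sum_j\omega_jQ(z_j^{1/2})\Big[Q\big(e+\tfrac12\alpha\omega_j^3\tilde a\big)\tilde v_j+Q(\tilde u_j^{1/2})\big(e+\alpha\omega_j^3\tilde a\big)\Big].$$
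For part 2 it suffices that $\alpha\omega_j^3\|L(\tilde a)\|\le1$ for all $j$. If $\omega_j\ge T^{-1/2}$, this follows from $\|Z(a)\|\le1$. Otherwise (8) bounds the left side by $\sqrt3\,\alpha\omega_j\|a\|\le1$.

For $g\in\mathcal J$, let $\Psi_j(g)$ be the matrix of the form $a\mapsto\langle\tilde v_j,Q(\tilde a)g\rangle$. By (4) and (8), Lemma 2 applies with $\varrho=\omega_j^{-4}$ and $u=\tilde u_j$. It gives
$$\|\Psi_j(\tilde a)\|_F^2\le\omega_j^{-8}K_j(a,a)\le\omega_j^{-12}\|a\|^2,\qquad\sum_i\Psi_j(\tilde h_i)^2\preceq3\omega_j^{-12}I .$$
The form $H(B(\cdot,\cdot),a)$ has matrix $\frac\alpha4\sum_j\omega_j^7\Psi_j(\tilde a)$, and $\sum_j\omega_j\le1/(2\alpha)$. By the triangle inequality, the first bound gives part 3 and the second gives $\|B(\cdot,a)\|_F\le\|a\|$.

These two estimates prove $\sum_iZ(h_i)^2\preceq I$ on the blocks belonging to $B$. On the other blocks, use $L(\tilde h_i)^2\preceq L(\tilde h_i^2)$ and (8). The rest of part 4 holds by construction.

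Finally, $H(B(a,a'),a'')=\alpha^{-1}\langle E_2(a,a'),a''\rangle$ is an explicit Jordan expression in each argument. One application of $R$ represents it as a functional of any one of them, which gives the cost statement. □

### 4.2. Restoring Primal Feasibility

Let $T\ge4$ be a power of two. Suppose that $g_1,\dots,g_T\in\mathcal L$ are produced one at a time, by a procedure that may depend on all earlier random choices. Before $g_t$ is produced, we may prescribe homogeneous linear equations that it must satisfy.

Call the sequence *$\varrho$-Bessel* if $\sum_tg_tg_t^T\preceq\varrho I$. Put $G_t=\sum_{i\le t}g_i$, and $G_I=\sum_{t\in I}g_t$ for an interval $I$. A $1$-Bessel sequence satisfies $\|G_I\|^2\le|I|$, and $\sum_t\|Xg_t\|^2\le\|X\|_F^2$ for every matrix $X$.

The dyadic subintervals of $\{1,\dots,T\}$ form a binary tree with $\kappa=1+\log_2T$ layers. Define
$$\ell_0=\lceil\log_2\log_2T\rceil,\quad\delta=\frac1{4T\ell_0},\quad A=47\kappa\lceil\log(2/\delta)\rceil^2,$$
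$$q=\lceil5\log(2\bar n)\rceil,\quad\Gamma=72q\kappa^{3/2}A^{1/2},\quad\Lambda=144q\kappa^3\Gamma^2 .$$
Then $\Lambda=O(\log^{12}(nT))$.

Let $N(g)=\|X(g)\|_F^2$, where $X$ is a linear matrix-valued map known at the start of a dyadic interval $J$. To *protect $N$ on $J$* means the following. Draw $\lceil600|J|\log(2d/\delta)\rceil$ independent vectors $\xi$, defined by $\xi^Tg=\zeta^TX(g)\zeta'$ with independent standard Gaussian vectors $\zeta,\zeta'$. Let $\hat N$ be the average of $\xi\xi^T$. For each dyadic $I\subseteq J$ and each $t\in I$, prescribe
$$g_t^T\hat N\sum_{i\in I,\ i<t}g_i=0.\tag{9}$$

**Lemma 5.** *With probability at least $1-\delta$ over these samples, every $1$-Bessel sequence that obeys (9) satisfies*
$$\sum_{I\subseteq J\text{ dyadic}}N(G_I)\le A\operatorname{tr}N.\tag{10}$$

*Proof.* We may assume $N\ne0$. We have $\mathbb E\xi\xi^T=N$ and $\mathbb E(\xi^Tg)^4\le9N(g)^2$. Let $\xi'=\xi$ if $\|\xi\|^2\le36\operatorname{tr}N$, and $\xi'=0$ otherwise. The Markov and Cauchy-Schwarz inequalities give $\mathbb E\xi'\xi'^T\succeq N/2$.

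Put $\varrho=\operatorname{tr}N/|J|$. The matrix
$$(N+\varrho I)^{-1/2}(\xi'\xi'^T+\varrho I)(N+\varrho I)^{-1/2}$$
has norm at most $37|J|$ and mean at least $I/2$. By the Chernoff bound, $N\preceq4\hat N+3\varrho I$ with probability at least $1-\delta/2$.

Let $l=\lceil\log(2/\delta)\rceil$. The Gaussian moment bound $(\mathbb E\|X\zeta\|^{2l})^{1/l}\le2l\|X\|_F^2$, used twice, gives $(\mathbb E\|\xi\|^{2l})^{1/l}\le4l^2\operatorname{tr}N$. By the Minkowski and Markov inequalities, $\operatorname{tr}\hat N\le11l^2\operatorname{tr}N$ with probability at least $1-\delta/2$.

On both events, (9) gives $N(G_I)\le4\sum_{t\in I}g_t^T\hat Ng_t+3\varrho|I|$. The sum over one layer is at most $4\operatorname{tr}\hat N+3\operatorname{tr}N\le47l^2\operatorname{tr}N$. There are at most $\kappa$ layers. □

The two events concern only the samples. It therefore does not matter that later vectors $g_t$ depend on them.

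**Lemma 6.** *Given $\varrho>0$, there is a randomized rule that prescribes at most $2\kappa^2$ equations per step, uses $O(T\log^3(nT))$ back-solves, and has the following property with probability at least $1-2T\delta$. If the resulting sequence is $\varrho$-Bessel, then*

1) *$\|Z(G_t)\|^2\le\Lambda\varrho$ for all $t$;*
2) *the sequence $g'_t=-2B(G_{t-1},g_t)$ is $\Lambda\varrho^2$-Bessel.*

*Proof.* By scaling, let $\varrho=1$.

*Notation.* Consider symmetric matrices $X_0=0,X_1,\dots,X_T$ of order $n'\le\bar n$. Put
$$\Theta_t=(I+X_t)^q,\qquad\phi_t=\frac{\operatorname{tr}(I+X_t)^{2q+1}}{2q+1}.$$
For a dyadic interval $I=\{i+1,\dots,j\}$, write $\Delta_IX=X_j-X_i$, and likewise for other sequences. Write $\Theta_{[I]}=\Theta_i$.

Call $J$ *marked* if it is the root or a right child. Put $F_J=\Theta_0$ for the root, and $F_J=\Delta_{J^-}\Theta$ for a right child with left sibling $J^-$. Then $F_J$ is known at the start of $J$, and
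$$\Theta_{[I]}=\sum_{J\supseteq I\text{ marked}}F_J,\qquad\sum_{J\text{ marked}}\|F_J\|_F^2\le\Xi:=n'+\sum_{I\text{ dyadic}}\|\Delta_I\Theta\|_F^2 .\tag{11}$$
The first sum has at most $\kappa$ terms.

For real $a,b\ge1/2$, differentiation in $a$ shows that
$$(a^q-b^q)^2\le4q\Big[\frac{a^{2q+1}-b^{2q+1}}{2q+1}-b^{2q}(a-b)\Big].$$
Suppose that all $X_t\succeq-\frac12I$. Expanding in the two eigenbases, as in Klein's inequality, gives the first inequality below. The second is convexity.
$$\|\Delta_I\Theta\|_F^2\le4q\big(\Delta_I\phi-\langle\Theta_{[I]}^2,\Delta_IX\rangle\big),\qquad\phi_t-\phi_{t-1}\le\langle\Theta_t^2,X_t-X_{t-1}\rangle.\tag{12}$$
Also, $\Xi\le2n'$ implies $\|\Theta_T\|\le1+\sqrt{n'}<(5/4)^q$. Thus
$$\Xi\le2n'\ \Longrightarrow\ \lambda_{\max}(X_T)<1/4.\tag{13}$$

*Part 1.* Take $X_t=Z(G_t)/\Gamma$. On each of the $T$ marked intervals $J$, protect $N_J(g)=\|F_JZ(g)\|_F^2$. Part 4 of Lemma 4 gives $\operatorname{tr}N_J\le\|F_J\|_F^2$ and $\|X_t-X_{t-1}\|\le1/\Gamma$. Assume that all the events of Lemma 5 occur.

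Suppose that $\|X_t\|>1/4$ for some first $t$. For the analysis, replace all later vectors by $0$. This preserves (9) and the Bessel property. It changes $F_J$ only for intervals on which all vectors now vanish. All $X_t$ now have norm at most $1/2$, so (12) applies.

Put $\epsilon_0=\sqrt{\kappa A}/\Gamma$. By (10) and (11),
$$\sum_{J\text{ marked}}\ \sum_{I\subseteq J}\|F_J\Delta_IX\|_F^2\le\frac{\epsilon_0^2}\kappa\,\Xi,\qquad\sum_I\|\Theta_{[I]}\Delta_IX\|_F^2\le\epsilon_0^2\,\Xi.\tag{14}$$
Fix a layer $\mathcal P$ of the tree. Telescoping $\Theta^2$ as in (11), and using $\operatorname{tr}X_T=0$, gives
$$\sum_{I\in\mathcal P}\langle\Theta_{[I]}^2,\Delta_IX\rangle=\sum_J\langle\Delta_{J^-}(\Theta^2),\Delta_JX\rangle .$$
Here $J$ runs over the right children in or above $\mathcal P$. Since $\Delta_{J^-}(\Theta^2)=\Theta_{[J]}F_J+F_J\Theta_{[J]}-F_J^2$, we obtain from (14)
$$\Big|\sum_{I\in\mathcal P}\langle\Theta_{[I]}^2,\Delta_IX\rangle\Big|\le\sum_J\|F_J\|_F\big(2\|\Theta_{[J]}\Delta_JX\|_F+\|F_J\Delta_JX\|_F\big)\le3\epsilon_0\Xi.\tag{15}$$

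In the second inequality of (12), write $\Theta_t^2=\Theta_{t-1}^2+\Theta_{t-1}F+F\Theta_{t-1}+F^2$ with $F=\Theta_t-\Theta_{t-1}$. Summing over $t$ and using (14) and (15) gives
$$\phi_T-\phi_0\le(3\epsilon_0+2\epsilon_0+\Gamma^{-1})\Xi\le6\epsilon_0\Xi .$$
Summing the first inequality of (12) over all layers now gives
$$\Xi\le n'+36q\kappa\epsilon_0\Xi=n'+\Xi/2 .$$
By (13) and the symmetry of the spectrum, $\|X_T\|<1/4$. This is a contradiction. Hence $\|Z(G_t)\|\le\Gamma/4$ for all $t$, which proves part 1.

*Part 2.* Now take $X_t=\Lambda^{-1}\sum_{i\le t}g'_ig_i'^T$, and redefine $\Theta$, $\phi$, $F_J$ and $\Xi$ accordingly. On each marked $J$, protect $N_J(g)=\|F_JB(g,\cdot)\|_F^2$. Part 3 of Lemma 4 gives $\operatorname{tr}N_J\le\|F_J\|_F^2$. Again assume that the events of Lemma 5 occur.

Let $G$ be the partial sum at the start of $J$. For $t\in J$,
$$G_{t-1}=G+\sum_IG_{I^-},$$
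where $I$ runs over the right children with $t\in I\subsetneq J$. By part 1, $\|B(G,\cdot)\|\le\Gamma/4$. The Bessel property and (10) give
$$\sum_{t\in J}\|F_Jg'_t\|^2\le4\kappa\Big(N_J(G)+\sum_{I\subseteq J}N_J(G_I)\Big)\le4\kappa(\Gamma^2+A)\|F_J\|_F^2 .$$
By (11), $\sum_t\|\Theta_{t-1}g'_t\|^2\le8\kappa^2\Gamma^2\Xi$. Since $\|g'_t\|\le\Gamma$, (12) yields
$$\phi_T-\phi_0\le\Lambda^{-1}\sum_t\|\Theta_tg'_t\|^2\le18\kappa^2\Gamma^2\Xi/\Lambda .$$
Here $\Delta_IX\succeq0$, so (12) also gives $\Xi\le n'+4q\kappa(\phi_T-\phi_0)\le n'+\Xi/2$. Part 2 follows from (13).

In total $2T$ forms are protected, which gives the probability bound. They need $O(T\log^2(nT))$ samples, and each sample costs $O(q)$ back-solves. □

**Lemma 7.** *There is a randomized rule that prescribes at most $2\kappa^2\ell_0$ equations per step, uses $O(T\ell_0\log^3(nT))$ back-solves, and returns $E\in\mathcal J$ with $RE=-G_T$. If the procedure always produces a $1$-Bessel sequence, then with probability at least $1/2$,*
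$$E\succeq-2(\ell_0+1)\sqrt{2\Lambda}\,\alpha^{-1}\bar x_k .$$

*Proof.* Define the sequences
$$g_t^0=-g_t/\sqrt{2\Lambda},\qquad g_t^{\ell+1}=-2B(G_{t-1}^\ell,g_t^\ell),$$
where $G^\ell_t$ denotes the partial sums. Put $\varrho_\ell=2^{-2^\ell}/\Lambda$, so that $\varrho_{\ell+1}=\Lambda\varrho_\ell^2$.

Apply the rule of Lemma 6 to $(g_t^\ell)$ with $\varrho=\varrho_\ell$, simultaneously for all $\ell<\ell_0$. Given the past, $g_t^\ell$ is a known linear function of $g_t$. So an equation for $g_t^\ell$ becomes one for $g_t$ after $O(\ell)$ back-solves.

With probability at least $1-2T\delta\ell_0=1/2$, all these rules succeed. By induction, $(g_t^\ell)$ is then $\varrho_\ell$-Bessel for $\ell\le\ell_0$, and $\|Z(G_T^\ell)\|\le1$ for $\ell<\ell_0$. In particular, $\|G_T^\ell\|^2\le T$ and $\|Z(G_T^{\ell_0})\|\le\|G_T^{\ell_0}\|\le1$.

Put
$$E^\ell=E_1G_T^\ell+E_2(G_T^\ell,G_T^\ell)-\sum_tE_2(g_t^\ell,g_t^\ell)\quad(\ell<\ell_0),\qquad E^{\ell_0}=E_1G_T^{\ell_0}.$$
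By part 1 of Lemma 4, $\sum_tE_2(a_t,a_t)\preceq\bar x_k$ for every $1$-Bessel sequence $(a_t)$. This includes the one-term sequence $G_T^{\ell_0}$. Part 2 of that lemma therefore gives $E^\ell\succeq-2\bar x_k$ for all $\ell\le\ell_0$.

Whether or not the rules succeed, bilinearity gives $RE^\ell=\alpha(G_T^\ell-G_T^{\ell+1})$ for $\ell<\ell_0$, and $RE^{\ell_0}=\alpha G_T^{\ell_0}$. The sum telescopes, so $E=\sqrt{2\Lambda}\,\alpha^{-1}\sum_\ell E^\ell$ has the stated properties. □

From now on, $T\ge4$ is the least power of two with
$$T^2\ge\frac{4000(\ell_0+1)\sqrt{2\Lambda}\,\nu}{\alpha^3\sigma}.\tag{16}$$
The right side is $O(m\ell_0\log^{10}(nT))$, and $\ell_0=O(\log^{1/2}T)$. Hence
$$T\ell_0\log^3(nT)=O(\sqrt m\log^9n).\tag{17}$$

### 4.3. One Iteration and Its Analysis

We scale the primal variable so that the gap stays below $\nu$. The pair $(x,s)=(x^k,s^k)$, with $s\in\mathcal D\cap\operatorname{int}\mathcal K$, will satisfy
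$$x\succeq\alpha^2(\bar x_k+v_k),\qquad x\succeq\frac w2s^{-1},\qquad\langle x,s\rangle\le\nu.\tag{18}$$
An iteration receives a *target* $\hat x$ with
$$\hat x\succeq(1-\eta)x,\qquad\langle\hat x,s\rangle\le(1+\eta)\nu,\tag{19}$$
and restores (18) with the primal right-hand side $\mathcal A\hat x$.

For $U\succ0$, put $S(U)=(1-\alpha)s+\alpha U$ and
$$f(U)=-w\log\det(Q(s^{-1/2})U)+\frac w{4p}P_p\Big(\frac s{16},U\Big)+\frac d{rp}P_p(Y_k,S(U))+P_1(M_k,S(U)).$$
The first term keeps the iterates in the wide neighborhood. The second bounds $U$ from below. The last two make the new primal iterate dominate the weights (6). For $C_t\in\mathcal K$, let
$$f_t(a)=\langle\hat x,a\rangle+f(a+C_t).$$
This function is strictly convex and has compact sublevel sets, so the minimizer in Step 2 below exists.

**Algorithm 1.** One iteration, with predictor $g_1$ and correctors $g_2,\dots,g_T$.

**Step 0:** Factor $H_k$, and compute $Y_k$ and $M_k$.

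**Step 1:** Set $V:=\operatorname{span}\{s,Ro\}$, $C_1:=0$ and $t:=1$.

**Step 2:** For each equation $H(a,g_t)=0$ prescribed by Lemma 7, add $a$ to $V$. Let $s_t$ minimize $f_t$ over $V\cap\mathcal D$. Put $U_t=s_t+C_t$ and $x_t=-\nabla f(U_t)$.

**Step 3:** Put $r_t=x_t-\hat x+\langle\hat x-x_t,s\rangle o$ and $\rho_t=\|Rr_t\|$. If $\rho_t=0$, give this $t$ the weight $\theta_t=1$, set the other weights and $E'$ to $0$, and go to Step 6.

**Step 4:** Put $g_t=Rr_t/\rho_t$ and $C_{t+1}=C_t+\frac\sigma4Q(g_t)s^{-1}$. Add $g_t$ to $V$. If $t<T$, increase $t$ and go to Step 2.

**Step 5:** Put $\Sigma=\sum_t\rho_t^{-1}$, $\theta_t=\rho_t^{-1}/\Sigma$ and $E'=E/\Sigma$, with $E$ from Lemma 7. Unless $E'\succeq-x/1000$, return to Step 1 with fresh samples.

**Step 6:** Put $x^\circ=\sum_t\theta_tx_t+E'$ and $s^\circ=\sum_t\theta_ts_t$. Set
$$x^{k+1}=(1-\alpha)\hat x+\alpha x^\circ,\qquad s^{k+1}=(1-\alpha)s+\alpha s^\circ,$$
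and apply (6) with $S_t=S(U_t)$.

The minimization in Step 2 is the step-length search. It uses only stored elements of $\mathcal J$, and $\dim V\le2+T(1+2\kappa^2\ell_0)$.

Its optimality condition says that
$$\langle r_t,a\rangle=0\quad\text{for all }a\in V.\tag{20}$$
Hence $g_t$ is $H$-orthogonal to $V$. It follows that the $g_t$ are orthonormal, obey the prescribed equations, and satisfy $\langle o,g_t\rangle=0$.

**Lemma 8.** *Under (18) and (19), we have $C_t\preceq s/1000$, $U_t\succeq s/32$, and $\sum_t\rho_t\le2\nu/\sigma$. In particular, $s_t\succ0$.*

*Proof.* Orthonormality and Lemma 3 give $\sum_tQ(g_t)s^{-1}\preceq Y_k\preceq2s$. This proves the bound on $C_t$.

Since $\hat x\succeq0.4\,ws^{-1}$ and $0.4\lambda\ge\log\lambda$, we have $\langle\hat x,U\rangle\ge w\log\det(Q(s^{-1/2})U)$. Together with Lemma 3, this gives
$$f_t(a)\ge\frac w{4p}P_p\Big(\frac s{16},a+C_t\Big)-0.01\nu,\qquad f_1(s)\le1.1\nu.\tag{21}$$

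Suppose that $f_t(s_t)\le f_1(s)$, which holds for $t=1$. Then (21) gives $P_p(s/16,U_t)\le16pr\le2^p$, so $U_t\succeq s/32$.

Apply $Q(s^{-1/2})$ to $s$, $U_t$, $g_t$, $Y_k$ and $M_k$. This leaves the values of $f$ unchanged and makes $s=e$, so that $g_t^2\preceq2e$. Consider
$$U(\vartheta)=U_t+\vartheta g_t+\frac{\vartheta^2}{4\sigma}g_t^2,\qquad0\le\vartheta\le\sigma .$$
On this curve $U\succeq e/64$ and $(U')^2\preceq4g_t^2$. Every term of $f$ satisfies (2) with constant $p+1$. For the last two terms this uses $\alpha S(U)^{-1}\preceq U^{-1}$. Therefore
$$\frac{d^2}{d\vartheta^2}f(U(\vartheta))\le\Big(256(p+1)-\frac1{2\sigma}\Big)\langle-\nabla f(U(\vartheta)),g_t^2\rangle=0 .$$
Returning to the original coordinates, we obtain
$$f_{t+1}(s_t+\sigma g_t)\le f_t(s_t)+\sigma\langle\hat x-x_t,g_t\rangle=f_t(s_t)-\sigma\rho_t .$$
The point $s_t+\sigma g_t$ is admissible in the next search, so the induction continues. Summing and using (21) gives $\sigma\sum_t\rho_t\le2\nu$. □

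**Lemma 9.** *Under (18) and (19), $\langle x_t,s_t\rangle\le3\nu/4$.*

*Proof.* Let $\chi=\langle x_t,U_t\rangle\ge\langle x_t,s_t\rangle$. Applying (20) to $s-s_t$ gives
$$\langle x_t,s\rangle=\langle x_t,s_t\rangle+\langle\hat x,s\rangle-\langle\hat x,s_t\rangle\le\chi+(1+\eta)\nu .$$

Each term of $f$ contributes an element of $\mathcal K$ to $x_t$. The first contributes $wr=\nu/2$ to $\chi$. By (1), the second contributes
$$\frac w4P_p\Big(\frac s{16},U_t\Big)\le\frac{wr}4+\frac w4P_{p+1}\Big(\frac s{16},U_t\Big)\le\frac\nu8+\frac{\langle x_t,s\rangle}{16}.$$
By $\alpha U_t\preceq S_t$, (1) and Lemma 3, the last two contribute at most $10d=0.01\nu$. Thus $\frac{15}{16}\chi\le0.7\nu$, and $\chi\le3\nu/4$. □

**Lemma 10.** *Under (18) and (19), Algorithm 1 uses one factorization and $O(\sqrt m\log^9n)$ back-solves in expectation. Its output satisfies (5), (18) at index $k+1$, $s^{k+1}\in\mathcal D$, and $\mathcal Ax^{k+1}=\mathcal A\hat x$.*

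*Proof.* Lemma 8 and the Cauchy-Schwarz inequality give $\Sigma\ge T^2\sigma/(2\nu)$. Also $\bar x_k\preceq\alpha^{-2}x$. By Lemma 7 and (16), each pass from Step 1 reaches Step 6 with probability at least $1/2$. (If a pass ends in Step 3, pad its sequence with zeros.) The cost bound follows from (17).

Next, $RE'=-\sum_t\theta_tRr_t$. Hence, for all $a\in\mathcal L$,
$$\langle x^\circ,a\rangle=\langle\hat x,a\rangle-\sum_t\theta_t\langle\hat x-x_t,s\rangle\langle o,a\rangle .$$
Taking $a$ in the range of $\mathcal A^*$ gives $\mathcal Ax^\circ=\mathcal A\hat x$. Taking $a=s^\circ$ and using $\langle r_t,s_t\rangle=0$ gives
$$\langle x^\circ,s^\circ\rangle=\sum_t\theta_t\langle x_t,s_t\rangle\le3\nu/4 .$$
Since $\langle x^\circ-\hat x,s^\circ-s\rangle=0$, the gap is affine along the step. Therefore
$$\langle x^{k+1},s^{k+1}\rangle\le(1-\alpha)(1+\eta)\nu+\tfrac34\alpha\nu\le\nu .$$

Condition (5) follows from $s^\circ\succ0$, $U_t\succ0$ and $\sum\theta_tS_t\preceq s^{k+1}+\alpha s/1000$.

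Put $\bar U=\sum\theta_tU_t$ and $x'=\sum\theta_tx_t$. By (6) and the convexity of inversion and of $z\mapsto Q(z)M_k$,
$$x'\succeq w\bar U^{-1}+\alpha(v_{k+1}+u_k).$$
The test in Step 5, (19) and Lemma 8 give
$$x^{k+1}\succeq(1-1.2\alpha)x+\alpha x',\qquad s^{k+1}\succeq(1-1.2\alpha)s+\alpha\bar U .$$
The first inequality of (18) follows, since $\bar x_{k+1}=\omega(\bar x_k+v_k+u_k)$. For the second, apply the convexity of inversion to $s$ and $\bar U/1.2$:
$$(s^{k+1})^{-1}\preceq(1-1.2\alpha)s^{-1}+1.44\,\alpha\bar U^{-1}\preceq\frac2wx^{k+1}.\qquad\square$$

### 4.4. The Main Algorithm and Its Convergence Analysis

The given starting point need not satisfy (18). We first compute weights at $s^0$, and then move from an artificial right-hand side to a multiple of $b$.

**Algorithm 2.** The multiple-corrector method for the SCO problem.

Inputs: $\varepsilon\in(0,1)$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$.

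**Step 0:** Set $k:=0$, $\psi:=w/\langle x^0,s^0\rangle$ and $x_b:=\psi x^0$.

**Step 1:** While $\omega^kr>1$, factor $H_k$, apply (6) with $s^{k+1}=S_1=s^0$ and $\theta_1=1$, and increase $k$.

**Step 2:** Put $x_a=w(s^0)^{-1}+\alpha^2(\bar x_k+v_k)$. Set $x^k:=x_a$ and $\vartheta:=1$.

**Step 3:** While $\vartheta>\eta\gamma/(2r^2)$, run Algorithm 1 with $\hat x=(1-\eta)x^k+\eta x_b$, multiply $\vartheta$ by $1-\eta$, and increase $k$.

**Step 4:** Run Algorithm 1 with $\hat x=(1-\eta)x^k+\eta x_b-(1-\eta)\vartheta(x_a-x_b)$, and increase $k$.

**Step 5:** If $\langle x^k/\psi,s^k\rangle\le\varepsilon\langle x^0,s^0\rangle$, return $(x^k/\psi,s^k)$.

**Step 6:** Run Algorithm 1 with $\hat x=(1+\eta)x^k$, multiply $\psi$ by $1+\eta$, increase $k$, and go to Step 5.

Steps 1-4 are the start-up phase. Every increase of $k$ counts as an iteration.

**Lemma 11.** *Every call of Algorithm 1 satisfies (18) and (19). In Step 5, $\mathcal Ax^k=\psi b$.*

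*Proof.* Condition (5) holds in Step 1. There, Lemma 3 gives $\langle v_j,s^0\rangle\le5d$ and $\langle u_j,s^0\rangle\le5d$ for $j\ge0$. Also $\langle u_{-1},s^0\rangle=dr$. Hence
$$\langle x_a,s^0\rangle\le\nu/2+\alpha^2(6d+5d/\alpha)\le\nu,$$
and (18) holds after Step 2. By Lemma 10, it remains to check (19) at each call.

Since $\langle x_b,s^0\rangle=w$ and $x_b\succeq(\gamma w/r)(s^0)^{-1}$,
$$x_b\preceq w(s^0)^{-1}\preceq x_a\preceq\nu(s^0)^{-1}\preceq\frac{2r^2}\gamma x_b .\tag{22}$$
Put $x_\vartheta=x_b+\vartheta(x_a-x_b)$. By induction, $\mathcal Ax^k=\mathcal Ax_\vartheta$ before each call in Steps 3 and 4. Therefore
$$\langle x_b,s^k\rangle\le\langle x_\vartheta,s^k\rangle=\langle x^k,s^k\rangle-\langle x^k,s^0\rangle+\langle x_\vartheta,s^0\rangle\le2\nu .$$
This proves (19) in Step 3.

In Step 4, (22) gives $0\preceq\vartheta(x_a-x_b)\preceq\eta x_b$, so (19) holds again. That target satisfies $\mathcal A\hat x=\mathcal Ax_b=\psi b$. In Step 6, (19) is immediate, and $\mathcal Ax^k=\psi b$ is preserved. □

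**Theorem 12.** *Let $0<\tau\le1/4$, $0<\beta\le1/3$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$, and let the step-length searches be exact. With probability one, Algorithm 2 returns a feasible pair with duality gap at most $\varepsilon\langle x^0,s^0\rangle$ after*
$$O\Big(\log r\,\log\frac r{\tau\varepsilon}\Big)$$
*iterations. Each iteration uses one factorization and, in expectation, $O(\sqrt m\log^9n)$ back-solves, as defined in Section 3. Each search has $O(\sqrt m\log^9n)$ variables. After the start-up phase, all iterates $(x^k/\psi,s^k)$ belong to $\mathcal N(\tau,\beta)$. The implied constants are absolute.*

*Proof.* By Lemmas 10 and 11, the pairs in Step 5 are strictly feasible. By (18),
$$x^k\succeq\frac\nu{4r}(s^k)^{-1}\succeq\frac{\langle x^k,s^k\rangle}{4r}(s^k)^{-1},$$
so they lie in $\mathcal N(\tau,\beta)$.

Step 1 takes $O(\alpha^{-1}\log r)$ iterations. Steps 3 and 4 take $O(\eta^{-1}\log(r/(\eta\gamma)))$. After $i$ executions of Step 6, the gap is at most
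$$\nu/\psi=2r(1+\eta)^{-i}\langle x^0,s^0\rangle .$$
Since $\alpha^{-1}$ and $\eta^{-1}$ are $O(\log r)$, the iteration bound follows. The remaining statements follow from Lemma 10 and (17). □

## 5. Concluding Remarks

For every symmetric cone, the $O(\sqrt r\log\varepsilon^{-1})$ iterations of the wide neighborhood algorithms in [11] can be replaced by $O(\log r\log(r/\varepsilon))$ iterations, still with one factorization each. The expected number of back-solves per digit is $\tilde O(\sqrt m)$. Up to logarithms, this matches the step count of [13] [14], while the number of distinct Newton matrices per digit drops from $\tilde O(\sqrt m)$ to $O(\log r)$.

The total number of back-solves is also below the bound of [11] when $m$ is smaller than $r$ by a sufficiently large power of $\log n$. For larger $m$, the saving is in factorizations only.

The theorem does not bound the total arithmetic, because it does not count the step-length searches. The Newton matrix is a weighted one rather than the NT matrix. The constants and logarithmic exponents have not been optimized, and the method has not been tested numerically.

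## References

[1] Nesterov, Y. and Nemirovskii, A. (1994) Interior-Point Polynomial Algorithms in Convex Programming. SIAM.

[2] Nesterov, Y.E. and Todd, M.J. (1998) Primal-Dual Interior-Point Methods for Self-Scaled Cones. *SIAM Journal on Optimization*, **8**, 324-364.

[3] Faybusovich, L. (1997) Euclidean Jordan Algebras and Interior-Point Algorithms. *Positivity*, **1**, 331-357.

[4] Schmieta, S.H. and Alizadeh, F. (2003) Extension of Primal-Dual Interior Point Algorithms to Symmetric Cones. *Mathematical Programming*, **96**, 409-438.

[5] Mehrotra, S. (1992) On the Implementation of a Primal-Dual Interior Point Method. *SIAM Journal on Optimization*, **2**, 575-601.

[6] Gondzio, J. (1996) Multiple Centrality Corrections in a Primal-Dual Method for Linear Programming. *Computational Optimization and Applications*, **6**, 137-156.

[7] Jarre, F. and Wechs, M. (1999) Extending Mehrotra's Corrector for Linear Programs. *Advanced Modeling and Optimization*, **1**, 38-60.

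[8] Mehrotra, S. and Li, Z. (2005) Convergence Conditions and Krylov Subspace-Based Corrections for Primal-Dual Interior-Point Method. *SIAM Journal on Optimization*, **15**, 635-653.

[9] Ai, W. and Zhang, S. (2005) An $O(\sqrt nL)$ Iteration Primal-Dual Path-Following Method, Based on Wide Neighborhoods and Large Updates, for Monotone LCP. *SIAM Journal on Optimization*, **16**, 400-417.

[10] Liu, H., Yang, X. and Liu, C. (2013) A New Wide Neighborhood Primal-Dual Infeasible-Interior-Point Method for Symmetric Cone Programming. *Journal of Optimization Theory and Applications*, **158**, 796-815.

[11] Sayadi Shahraki, M. and Mahdavi-Amiri, N. (2026) Mehrotra-Type Predictor-Corrector Algorithms for Symmetric Cone Programming in a Wide Neighborhood of the Central Path. *American Journal of Operations Research*, **16**, 119-139.

[12] Anstreicher, K.M. (2000) The Volumetric Barrier for Semidefinite Programming. *Mathematics of Operations Research*, **25**, 365-380.

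[13] Lee, Y.T. and Sidford, A. (2019) Solving Linear Programs with Sqrt(rank) Linear System Solves. arXiv:1910.08033.

[14] Song, Z. and Zhang, R. (2026) A Matrix Lee-Sidford Barrier and Faster Semidefinite Programming. arXiv:2611.30757.

[15] Karmarkar, N. (1984) A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica*, **4**, 373-395.

[16] Jiang, H., Kathuria, T., Lee, Y.T., Padmanabhan, S. and Song, Z. (2020) A Faster Interior Point Method for Semidefinite Programming. *Proceedings of FOCS 2020*, 910-918.

[17] Solving Linear Programs in Truly Matrix Multiplication Time (2026). arXiv:2612.24403.

[18] Narkiss, G. and Zibulevsky, M. (2005) Sequential Subspace Optimization Method for Large-Scale Unconstrained Problems. Report CCIT 559, Technion.

[19] Tropp, J.A. (2011) Freedman's Inequality for Matrix Martingales. *Electronic Communications in Probability*, **16**, 262-270.

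[20] Levy, A., Ramadas, H. and Rothvoss, T. (2017) Deterministic Discrepancy Minimization via the Multiplicative Weight Update Method. *Proceedings of IPCO 2017*, 380-391.

[21] Faraut, J. and Korányi, A. (1994) Analysis on Symmetric Cones. Oxford University Press.

[22] Tropp, J.A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics*, **12**, 389-434.
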